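\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{On the Secure DoF of the Single-Antenna MAC\\ with Non-Generic Channel Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total Secure Degrees-of-Freedom (S-DoF) of the $K$-user Gaussian
Multiple-Access-Channel (MAC) with an external eavesdropper is known to be
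$\frac{K(K-1)}{K(K-1)+1}$ for almost all channel gains. We consider every choice
of fixed, nonzero real gains known to all terminals. If the cross ratios of the
gains take $m$ distinct values, of rational dimension $r$, we prove that the
total S-DoF lies between $1-1/r$ and $1-1/m$. Both bounds extend to the whole
S-DoF region and determine it whenever $r=m$. For example, gain ratios in
geometric progression with a transcendental quotient give exactly
$\frac{2K-2}{2K-1}$. The converse superimposes independent copies of the
eavesdropper's signal. When $r<m$, the loss from $1-1/m$ is of order
$1/\log(2\Lambda)$, up to factors depending only on $K$, where $\Lambda$ is the
height of the smallest integer relation among the distinct cross ratios.
Finally, every channel with $K$ distinct gain ratios has total S-DoF at least
$1-O(1/\log K)$.
\end{abstract}

\section{Introduction}
Information theoretic secrecy over noisy channels goes back to the wiretap
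channel of \cite{wyner,ck}. Its Gaussian multiple-access version was formulated
in \cite{ty}. With single antennas, Gaussian codebooks give zero S-DoF, whereas
the structured codes of \cite{hy} give a positive value for fully connected
non-degraded channels. In reference \cite{bmk}, Bagherikaram, Motahari and
Khandani use real alignment \cite{mgmk} to achieve a total S-DoF of
$\frac{K-1}{K}$ for almost all gains. The longer version \cite{bmk2} adds a
multi-layer scheme for rationally dependent gains.

The strongest results known to us are due to Xie and Ulukus. In reference
\cite{xu1}, they prove the upper bound $\frac{K(K-1)}{K(K-1)+1}$ and achieve it
for almost all gains by aligned cooperative jamming. In reference \cite{xu2},
they show that the S-DoF region is, for almost all gains, the set of $d\geq0$ with
\begin{equation}\label{xu}
d_i\leq (K-1)\Big(1-\sum_{k=1}^K d_k\Big),\qquad i=1,\dots,K.
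\end{equation}
These results do not determine the S-DoF on the exceptional set, which contains
channels with very simple geometry. For instance, if the users are equally
spaced on a line with exponential attenuation, between the receiver and the
eavesdropper, then their gain ratios form a geometric progression.

Exceptional gains have been studied further for the interference channel without
secrecy. In reference \cite{eo}, sumset estimates show that rational gains cause
a strict loss. Self-similar inputs and entropy inequalities are applied to that
channel in \cite{wsv}, and reference \cite{sb} uses a theorem of Hochman
\cite{hoch} to obtain explicit conditions for full DoF.

In this work we bound the S-DoF region for all nonzero real gains
(Theorem~\ref{main}). The main contribution is a new converse. It shows that the
number $K(K-1)+1$ can be replaced by the number of \emph{distinct} cross ratios
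of the gains, and in some cases by a smaller covering number. The matching
scheme combines the alignment pattern of \cite{xu1} with the inputs of
\cite{wsv,sb}. Together they give the exact region for every pattern of
coincidences among the cross ratios, provided that the distinct values are
rationally independent. The region (\ref{xu}) is the case without coincidences.
We also find the order of the loss caused by a rational dependence
(Theorem~\ref{height}), and we show that the total S-DoF tends to $1$ with $K$
uniformly over channels with distinct gain ratios (Theorem~\ref{worst}).

Section II fixes the model and recalls some entropy inequalities. Section III
contains the results and their proofs, and Section IV lists what remains open.
Auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}
Let $K\geq2$ and $\cK=\{1,\dots,K\}$. The intended receiver and the eavesdropper
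observe, respectively,
\[
Y=\sum_{k\in\cK}h_kX_k+N_1,\qquad Z=\sum_{k\in\cK}h_{k,e}X_k+N_2 .
\]
The noises are standard Gaussian, independent over time and independent of the
inputs. Throughout the paper, the gains are fixed nonzero real numbers known to
all terminals. We call $a_k=h_k/h_{k,e}$ the \emph{gain ratio} of user $k$. With
$\widetilde X_k=h_{k,e}X_k$, the channel becomes
\[
Y=\sum_{k\in\cK}a_k\widetilde X_k+N_1,\qquad Z=\sum_{k\in\cK}\widetilde X_k+N_2 .
\]
A code of length $n$ has three parts:

\emph{1}) Independent uniform messages $W_k$ of rates $R_k$. We write
$W=(W_1,\dots,W_K)$.

\emph{2}) Stochastic encoders $W_k\mapsto X_k^n$ with independent private
randomness and $E\|X_k^n\|^2\leq nP$.

\emph{3}) A decoder which estimates $W$ from $Y^n$.

A rate tuple is achievable if, along a sequence of codes with $n\to\infty$, the
error probability and $\frac1nI(W;Z^n)$ tend to zero. This is the secrecy
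requirement of \cite{bmk,xu1}. The codes constructed below satisfy the stronger
requirement $I(W;Z^n)\to0$.

Logarithms are to base $2$, and $x(\cS)=\sum_{k\in\cS}x_k$ for a vector $x$. The
S-DoF region $\cD$ is the closure of the set of limits
\[
d=\lim_{P\to\infty}\frac{(R_1(P),\dots,R_K(P))}{\frac12\log P}
\]
of achievable tuples. It is convex by time sharing. The total S-DoF is
$\eta=\max_{d\in\cD}d(\cK)$.

For a random vector $T\in\mathbb R^n$ with finite second moment, put
$\HH(T)=H(\fl T)$ and $\HH(T|M)=H(\fl T|M)$, where the floor acts on each
coordinate. We write $F\lesssim G$ if $F\leq G+Cn$. Here $C$ may depend on the
gains and on the coefficients of the linear forms involved, but not on $n$, $P$
or the distributions. We write $F\approx G$ if $F\lesssim G\lesssim F$. The next
lemma collects standard facts. Part (d) is the Kaimanovich--Vershik inequality
\cite{kv}, and part (e) is a form of Ruzsa's triangle inequality
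\cite{ruzsa,tao,gmt}.

\begin{lem}\label{calc}
The following hold. They also hold conditionally on a finitely valued $M$, if the
independence assumptions hold given $M$.

(a) For any $T_1,\dots,T_s$ and real $b_j$, we have
$H(\fl{\sum_jb_jT_j}\mid\fl{T_1},\dots,\fl{T_s})\lesssim0$. Hence
$\HH(\sum_jb_jT_j)\lesssim\sum_j\HH(T_j)$, and $\HH(bT)\approx\HH(T)$ for $b\neq0$.

(b) If $N$ is a standard Gaussian vector independent of $T$, then
$I(T;T+N)\approx\HH(T)$.

(c) If $T_1,T_2$ are independent, then $\HH(T_1)\lesssim\HH(T_1+T_2)$.

(d) If $T_1,T_2,T_3$ are independent, then
\[
\HH(T_1+T_2+T_3)-\HH(T_1+T_2)\lesssim\HH(T_1+T_3)-\HH(T_1).
\]

(e) If $T_3$ is independent of the pair $(T_1,T_2)$, then
\[
\HH(T_1-T_2)\lesssim\HH(T_1+T_3)+\HH(T_2+T_3)-\HH(T_3).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{appcalc}.
\end{IEEEproof}

\section{S-DoF of the Single-Antenna MAC with Arbitrary Gains}
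We begin with a random binning lemma. It is a simple form of known strong
secrecy results for the MAC \cite{ya}. We include a proof because our inputs
have singular distributions.

\begin{lem}\label{bin}
Let $\cJ\subseteq\cK$ and $\widetilde X_k=V_k+U_k/a_k$, where all $V_k,U_k$ are
independent and bounded, $V_k=0$ for $k\notin\cJ$, and
$|\widetilde X_k|\leq|h_{k,e}|\sqrt P$. Suppose that $R'>I(V_\cJ;Z)$, that
$R_k=0$ for $k\notin\cJ$, and that
\[
R(\cS)+|\cS|R'<I(V_\cS;Y|V_{\cJ\setminus\cS})
\qquad\text{for all nonempty }\cS\subseteq\cJ .
\]
Then $(R_1,\dots,R_K)$ is achievable with $I(W;Z^n)\to0$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{appbin}.
\end{IEEEproof}

Our bounds are expressed through the \emph{cross ratios}
$a_i/a_k=h_ih_{k,e}/(h_kh_{i,e})$, including the value $1$ obtained for $i=k$.

\begin{defi}
For a nonempty $\cS\subseteq\cK$, define the sets of real numbers
\[
\cC_k(\cS)=\{1\}\cup\{a_i/a_k:i\in\cS\},\qquad
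\cC(\cS)=\bigcup_{k\in\cK}\cC_k(\cS).
\]
Let $m(\cS)$ be the cardinality of $\cC(\cS)$, and let $r(\cS)$ be the dimension
of its span over $\mathbb Q$. A list $(\rho_1,\dots,\rho_c)$ of real numbers is a
\emph{cover} for $\cS$ if, for each $k\in\cK$, the elements of $\cC_k(\cS)$ are
the sums of pairwise disjoint sublists. Let $c(\cS)$ be the least length of a
cover. We write $m,r,c$ for the values at $\cS=\cK$.
\end{defi}

The elements of $\cC(\cS)$ form a cover, and the span of any cover contains
$\cC(\cS)$. Therefore
\[
r(\cS)\leq c(\cS)\leq m(\cS)\leq|\cS|(K-1)+1 .
\]
For a set function $f$, let $\Pi_f$ be the set of $d\geq0$ such that
\[
d(\cS)\leq\big(f(\cS)-1\big)\big(1-d(\cK)\big)
\qquad\text{for all nonempty }\cS\subseteq\cK .
\]

\begin{thm}\label{main}
For every choice of nonzero real gains,
$\Pi_r\subseteq\cD\subseteq\Pi_c\subseteq\Pi_m$, and
\begin{equation}\label{sandwich}
1-\frac1r\ \leq\ \eta\ \leq\ 1-\frac1c\ \leq\ 1-\frac1m .
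\end{equation}
In particular, if the distinct cross ratios are rationally independent, then
$\cD=\Pi_m$ and $\eta=1-1/m$.
\end{thm}

The constraints of $\Pi_m$ with $|\cS|=1$ already imply (\ref{xu}). The bound
$1-1/m$ is strictly smaller than that of \cite{xu1} as soon as two of the ratios
$a_i/a_k$, $i\neq k$, coincide. If $a_1,\dots,a_K$ are rationally independent,
then $r\geq K$, so the value $\frac{K-1}{K}$ of \cite{bmk} is achievable for
every such channel.

\begin{IEEEproof}
Steps 1--4 prove the inner bound, and Step 5 proves the outer bound.

\subsubsection{Encoding}
The inputs are power series with independent random digits, as in \cite{wsv,sb}.
For a finitely valued real random variable $\xi$ and $0<t<1$, let
$\xi^*=\sum_{l\geq0}t^l\xi_l$, where the $\xi_l$ are independent copies of $\xi$.
In place of the Khintchine--Groshev theorem we use the following published
result.

\emph{Hochman's theorem} (\cite[Theorem 1.8]{hoch}, in the form of
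\cite[Theorem 2]{sb}). For every finitely valued $\xi$, and all $t\in(0,1)$
outside a set of Hausdorff dimension zero,
\begin{equation}\label{hochman}
\lim_{s\to\infty}\frac{H(\fl{s\xi^*})}{\log s}
=\min\Big\{1,\frac{H(\xi)}{\log(1/t)}\Big\}.
\end{equation}

Take independent finitely valued message digits $V_k$ and jamming digits $U_k$,
with $V_k=0$ outside a set $\cJ$. Fix $\tau>0$ and put
\[
\delta(\xi)=\min\{1,H(\xi)/\tau\},\qquad J_Y=\sum_kU_k,\qquad
J_Z=\sum_k\frac{U_k}{a_k},\qquad
\ell=\delta\Big(J_Z+\sum_kV_k\Big)-\delta(J_Z).
\]
We claim that a vector $d$, positive on $\cJ$ and zero elsewhere, belongs to
$\cD$ if
\begin{equation}\label{digit}
d(\cS)+|\cS|\ell\leq\delta\Big(J_Y+\sum_{k\in\cS}a_kV_k\Big)-\delta(J_Y)
\qquad\text{for all nonempty }\cS\subseteq\cJ .
\end{equation}

To see this, let user $k$ send $\widetilde X_k=s(V_k^*+U_k^*/a_k)$ with
$t=2^{-\tau}$ and $s=\fl{\gamma\sqrt P}$. The constant $\gamma>0$ is chosen to
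meet the amplitude constraint of Lemma~\ref{bin}. The operation
$\xi\mapsto\xi^*$ commutes with linear combinations. Suppose first that $t$ is
not exceptional for any of the finitely many variables to which $\delta$ is
applied. Then Lemma~\ref{calc}(b) and (\ref{hochman}) give
$h(s\xi^*+N_1)=(\delta(\xi)+o(1))\frac12\log P$ for each of them. After division
by $\frac12\log P$, the quantity $I(V^*_\cS;Y|V^*_{\cJ\setminus\cS})$ therefore
tends to the right side of (\ref{digit}), and $I(V^*_\cJ;Z)$ tends to $\ell$.

For small $\epsilon>0$ and all large $P$, Lemma~\ref{bin} now applies with
$R_k=(d_k-2\epsilon)\frac12\log P$ on $\cJ$ and
$R'=(\ell+\epsilon)\frac12\log P$. The limiting inequalities are strict and
continuous in $\tau$. Hence an exceptional $t$ can be replaced by a nearby
non-exceptional value. Letting $\epsilon\to0$ proves the claim.

We now choose the digits, using a subset of the streams of \cite{xu1}. Fix an
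integer $Q>K^K$ and sets $\cB_i\subseteq\cK\setminus\{i\}$. Put $x_i=|\cB_i|$ and
$\cJ=\{i:x_i>0\}$. Let all $U_k$ and all $V_{ik}$, $k\in\cB_i$, be independent
and uniform on $\{0,\dots,Q-1\}$, and set
\[
V_i=\sum_{k\in\cB_i}\frac{V_{ik}}{a_k},\qquad \tau=(x(\cK)+1)\log Q+\log K .
\]

\subsubsection{Decoding}
Assume that
\begin{equation}\label{sep}
q_0+\sum_i\sum_{k\in\cB_i}q_{ik}\frac{a_i}{a_k}\neq0
\quad\text{for all integer vectors $q$ with }0<\|q\|_\infty\leq K(Q-1).
\end{equation}
Then $J_Y+\sum_{i\in\cS}a_iV_i$ determines $J_Y$ and all $V_{ik}$ with $i\in\cS$.
Its entropy is $H(J_Y)+x(\cS)\log Q$, which is at most $\tau$ because
$H(J_Y)\leq\log(KQ)$. Thus the right side of (\ref{digit}) equals
$x(\cS)(\log Q)/\tau$.

\subsubsection{Equivocation Calculation}
The eavesdropper's digit is $J_Z+\sum_iV_i=\sum_kG_k/a_k$, where
$G_k=U_k+\sum_{i:\,k\in\cB_i}V_{ik}$ takes at most $KQ$ values. By data
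processing,
\[
\tau\ell\leq H\Big(J_Z+\sum_iV_i\Big)-H(J_Z)
\leq I\big((V_{ik});(G_k)\big)\leq K\log(KQ)-K\log Q=K\log K .
\]

\subsubsection{S-DoF Calculation}
By Steps 1--3, condition (\ref{sep}) implies that $\cD$ contains the point
\begin{equation}\label{point}
d_i=\frac{x_i\log Q-K\log K}{(x(\cK)+1)\log Q+\log K}\quad(i\in\cJ),
\qquad d_i=0\quad(i\notin\cJ).
\end{equation}
Let $f(\cS)=r(\cS)-1$ and $f(\emptyset)=0$. This is the dimension spanned by
$\{a_i/a_k:i\in\cS,\,k\in\cK\}$ in the $\mathbb Q$-vector space
$\mathbb R/\mathbb Q$. Hence
$\mathcal F=\{x\geq0:x(\cS)\leq f(\cS)\text{ for all }\cS\}$ is a polymatroid. By
Edmonds' theorem \cite{edm}, its vertices are exactly the vectors obtained by
choosing distinct users $i_1,\dots,i_p$, setting
\[
x_{i_j}=f(\{i_1,\dots,i_j\})-f(\{i_1,\dots,i_{j-1}\}),
\]
and setting the other coordinates to zero.

For such a vertex, start from $\{1\}$ and extend it successively to bases of the
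spans of $\cC(\{i_1\}),\cC(\{i_1,i_2\}),\dots$. Stage $j$ adds $x_{i_j}$ numbers
of the form $a_{i_j}/a_k$, and we let $\cB_{i_j}$ consist of their indices $k$.
Then (\ref{sep}) holds for every $Q$. Letting $Q\to\infty$ in (\ref{point}) gives
$x/(1+x(\cK))\in\cD$.

The map $x\mapsto x/(1+x(\cK))$ sends $\mathcal F$ onto $\Pi_r$, with inverse
$d\mapsto d/(1-d(\cK))$. It sends a convex combination of points to a convex
combination of their images. Time sharing therefore gives $\Pi_r\subseteq\cD$. A
vertex with $p=K$ has $x(\cK)=r-1$, so $\eta\geq1-1/r$.

\subsubsection{Converse}
Fix $P\geq1$ and an achievable rate tuple. Take a code so long that
$H(W|Y^n)\leq n$ and $I(W;Z^n)\leq n$. Put $\bX_k=\widetilde X_k^n$ and
\[
\bY=\sum_ka_k\bX_k,\qquad \bZ=\sum_k\bX_k,\qquad
y=\HH(\bY),\qquad u=\HH(\bY|W),\qquad z=\HH(\bZ).
\]
We have $I(W_\cS;Y^n|W_{\cS^c})=I(\bY;Y^n|W_{\cS^c})-I(\bY;Y^n|W)$ and
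$I(W;Z^n)=I(\bZ;Z^n)-I(\bZ;Z^n|W)$. By Lemma~\ref{calc}(b), reliability, secrecy
and the power constraint give, in this order,
\begin{align}
nR(\cS)&\lesssim\HH(\bY|W_{\cS^c})-u,\label{rel}\\
z&\lesssim\HH(\bZ|W),\label{sec}\\
y&\lesssim\tfrac n2\log P.\label{pow}
\end{align}
For $\cI\subseteq\cK$, let $u(\cI)=\HH(\sum_{k\in\cI}a_k\bX_k|W)$. The codewords
are independent given $W$, so $u(\cI)\lesssim u$ by Lemma~\ref{calc}(c).

Fix a nonempty $\cS$ and let $\mathcal A=\{a_i:i\in\cS\}$. We may add to $\cS$
all users whose gain ratio lies in $\mathcal A$, since this preserves $c(\cS)$
and does not decrease $R(\cS)$. Run independent copies of the whole code, with
independent messages: one copy for each $\alpha\in\mathcal A$, and one more
labelled $0$. Let $M$ be the collection of all their messages, and define
\begin{equation}\label{T1}
T=\sum_{\alpha\in\mathcal A}\alpha\,\bZ^{(\alpha)}+T_0,\qquad
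T_0=\sum_{k\notin\cS}a_k\bX_k^{(0)} .
\end{equation}
Collecting the terms of each user gives a second expression,
\begin{equation}\label{T2}
T=\sum_{k\in\cK}\ \sum_{\rho\in\cC_k(\cS)}\rho\,a_k\bX_{k,\rho}.
\end{equation}
Here $\bX_{k,\rho}=\bX_k^{(0)}$ if $k\notin\cS$ and $\rho=1$, and
$\bX_{k,\rho}=\bX_k^{(\rho a_k)}$ otherwise. The codewords $\bX_{k,\rho}$, each
paired with its own message, are mutually independent. We estimate the entropy
of $T$ in three ways.

First, $T$ contains a copy of the intended receiver's signal. The terms with
$\rho=1$ add up to $T'=\sum_ka_k\bX_{k,1}$, and
$\HH(T'|W^{(0)})=\HH(\bY|W_{\cS^c})$. The remainder $T-T'$ is independent of
$(T',W^{(0)})$. By Lemma~\ref{calc}(c),
\begin{equation}\label{one}
\HH(\bY|W_{\cS^c})\lesssim\HH(T|W^{(0)}).
\end{equation}

Second, $T$ inherits secrecy from the $\bZ^{(\alpha)}$. By (\ref{T1}),
Lemma~\ref{calc}(a), the independence of the copies and (\ref{sec}),
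\begin{align}
\HH(T|W^{(0)})-\HH(T|M)
&\lesssim I\big(\fl{T_0},(\fl{\bZ^{(\alpha)}})_{\alpha\in\mathcal A};M\,\big|\,W^{(0)}\big)\nonumber\\
&=\sum_{\alpha\in\mathcal A}I\big(\fl{\bZ^{(\alpha)}};W^{(\alpha)}\big)\lesssim0.\label{two}
\end{align}

Third, $T$ has small entropy given the messages. Take a cover
$(\rho_1,\dots,\rho_{c(\cS)})$ and replace each coefficient $\rho$ in (\ref{T2})
by the sum of its sublist. This gives $T=\sum_l\rho_lT_l$, where $T_l$ is the sum
of those $a_k\bX_{k,\rho}$ whose sublist contains position $l$. For a fixed $k$
the sublists are disjoint, so $T_l$ contains at most one codeword of each user.
Hence $\HH(T_l|M)=u(\cI_l)$, where $\cI_l$ is the set of users occurring in
$T_l$. By Lemma~\ref{calc}(a),
\begin{equation}\label{three}
\HH(T|M)\lesssim\sum_{l=1}^{c(\cS)}u(\cI_l)\lesssim c(\cS)\,u .
\end{equation}

Combining (\ref{rel}) with (\ref{one})--(\ref{three}) gives
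$nR(\cS)\lesssim(c(\cS)-1)u$. Also, (\ref{rel}) for $\cS=\cK$ and (\ref{pow})
give $u\lesssim\frac n2\log P-nR(\cK)$. Therefore
\[
R(\cS)\leq\big(c(\cS)-1\big)\big(\tfrac12\log P-R(\cK)\big)+C,
\]
where $C$ depends only on the gains. This proves $\cD\subseteq\Pi_c$, and
$\cS=\cK$ gives $\eta\leq1-1/c$. Finally, if $\cC(\cK)$ is rationally
independent, then so is each $\cC(\cS)$, and $\Pi_r=\Pi_m$.
\end{IEEEproof}

\begin{cor}\label{mono}
Let $a_k=a\,\theta_1^{\nu_{k1}}\cdots\theta_p^{\nu_{kp}}$, where $a\neq0$,
$\nu_k\in\mathbb Z^p$, and the real numbers $\theta_1,\dots,\theta_p$ are
algebraically independent. Then $\cD=\Pi_m$ with
\[
m(\cS)=\big|\{\nu_i-\nu_k:i\in\cS,\ k\in\cK\}\big| .
\]
In particular, $\eta=1-1/|\mathcal E-\mathcal E|$, where
$\mathcal E=\{\nu_1,\dots,\nu_K\}$.
\end{cor}
\begin{IEEEproof}
Distinct Laurent monomials in $\theta_1,\dots,\theta_p$ are rationally
independent.
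\end{IEEEproof}

\begin{exa}
Let $a_k=a\theta^k$ with $\theta$ transcendental. Then
$m(\cS)=K+\max\cS-\min\cS$, so $\cD$ is the set of $d\geq0$ with
\[
d_i+\dots+d_j\leq(K-1+j-i)\big(1-d(\cK)\big),\qquad1\leq i\leq j\leq K,
\]
and $\eta=\frac{2K-2}{2K-1}$. The cost of secrecy is of order $1/K$, compared
with $1/K^2$ for generic gains. For $K=3$ the total S-DoF is $4/5$, compared
with $6/7$.
\end{exa}

\begin{exa}
Covers also give exact values under some additive relations. Let $K=3$,
$\beta_1=a_1/a_2$, $\beta_2=a_2/a_3$ and $\beta_3=a_3/a_1$. Suppose that
$\beta_1=\beta_2+\beta_3$ and that $\beta_2$ is transcendental. The sets
$\cC_k(\cK)$ are $\{1,\beta_1^{-1},\beta_3\}$,
$\{1,\beta_2+\beta_3,\beta_2^{-1}\}$ and $\{1,\beta_3^{-1},\beta_2\}$. Thus
$(1,\beta_2,\beta_3,\beta_1^{-1},\beta_2^{-1},\beta_3^{-1})$ is a cover.

These six numbers are rationally independent. Indeed,
$\beta_1^{-1}=\beta_2\beta_3$, so $F(v,w)=v^2w+vw^2-1$ vanishes at
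$(\beta_2,\beta_3)$. Its discriminant in $w$ is $v^4+4v$, which is not a square
in $\mathbb Q(v)$. By Gauss's lemma, $F$ divides every rational polynomial
vanishing at $(\beta_2,\beta_3)$. A relation among the six numbers, multiplied by
$\beta_2\beta_3$, is such a polynomial. It has degree at most two in each
variable and no constant term, so it is zero. Hence $r=c=6$ and $\eta=5/6$,
although $m=7$.
\end{exa}

We next measure the loss from $1-1/m$ when the distinct cross ratios are
dependent. Logarithmic dependence on the size of the coefficients also appears
in \cite{eo,wsv} for rational interference channels, and in \cite{tao2} for
sum-difference exponents.

\begin{defi}
If $r<m$, the \emph{height} $\Lambda$ is the least value of $\|q\|_\infty$ over
nonzero integer vectors $q$ with $\sum_{\rho\in\cC(\cK)}q_\rho\,\rho=0$.
\end{defi}

\begin{thm}\label{height}
For every choice of nonzero real gains with $r<m$,
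\begin{equation}\label{law}
\frac{1}{14m^3\log(2\Lambda)}\ \leq\ 1-\frac1m-\eta\ \leq\
\frac{3K^2\log K}{\log(2\Lambda)} .
\end{equation}
Consequently, $\eta=1-1/m$ if and only if $r=m$.
\end{thm}

The proof uses two consequences of Lemma~\ref{calc}, proved in
Appendices~\ref{appdil} and~\ref{appsd}. The first is a conditional version of
known bounds for sums of dilates \cite{bukh,wsv,tao2}. The second is a variant of
the sum-difference inequality of \cite{ruzsa,tao}.

\begin{lem}\label{dil}
Let $(\bY_j,M_j)$ be independent copies of $(\bY,W)$, let $M$ collect the $M_j$,
and put $u=\HH(\bY|W)$ and $\sigma=\HH(\bY_1+\bY_2|M)-u$. For integers $p,q$ with
$|p|,|q|\leq\Lambda$, where $\Lambda\geq1$,
\[
\HH(p\bY_1+q\bY_2|M)\lesssim u+14\sigma\log(2\Lambda).
\]
\end{lem}

\begin{lem}\label{sd}
If $T_1,T_2$ are independent, then
$8\HH(T_1-T_2)+7\HH(T_1)+7\HH(T_2)\lesssim22\HH(T_1+T_2)$.
\end{lem}

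\begin{IEEEproof}[Proof of Theorem~\ref{height}]
\setcounter{subsubsection}{0}
\subsubsection{Achievability}
For each $\rho\in\cC(\cK)\setminus\{1\}$, choose one pair $(i,k)$ with
$a_i/a_k=\rho$ and put $k$ in $\cB_i$. Then $x(\cK)=m-1$. Let
$Q=\lceil\Lambda/K\rceil$. Since $K(Q-1)<\Lambda$, condition (\ref{sep}) holds.
If $Q>K^K$, then $\Lambda\geq2$, and summing (\ref{point}) gives
\[
1-\frac1m-\eta\leq\frac{(K^2+1)\log K}{m\log Q+\log K}
\leq\frac{(K^2+1)\log K}{\log\Lambda}\leq\frac{3K^2\log K}{\log(2\Lambda)} .
\]
If $Q\leq K^K$, then $\log(2\Lambda)\leq(K+2)\log K$, and the right side of
(\ref{law}) exceeds $1$.

\subsubsection{Converse when the $|a_k|$ are not all equal}
We use the notation of Step 5 above. By (\ref{rel}) and (\ref{pow}), for a
constant $\lambda\geq1$,
\begin{equation}\label{ratio}
y\lesssim\lambda u\ \text{ for all the codes considered there}
\quad\Longrightarrow\quad\eta\leq1-1/\lambda .
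\end{equation}
Take $\cS=\cK$ and the cover formed by the elements of $\cC(\cK)$. Then
$T=\sum_\rho\rho T_\rho$, where $T_\rho$ involves the users
$\cI_\rho=\{k:\rho a_k\in\mathcal A\}$. No codeword occurs in two different
$T_\rho$. Put $\Delta=mu-y$. From (\ref{one})--(\ref{three}),
\begin{equation}\label{slack}
\sum_{\rho}\big(u-u(\cI_\rho)\big)\lesssim\Delta,
\end{equation}
and each summand is $\gtrsim0$.

We first show that $\sigma\lesssim\Delta$. Let $\rho_+$ be a cross ratio of
largest modulus. The users in $\cI=\cI_{\rho_+}$ minimize $|a_k|$, and those in
$\cI_{1/\rho_+}$ maximize it. Thus $\cI_{1/\rho_+}\subseteq\cI^c$, and
(\ref{slack}) and Lemma~\ref{calc}(c) give $2u-u(\cI)-u(\cI^c)\lesssim\Delta$.
Write $\bY_j=F_j+G_j$, where $F_j$ and $G_j$ are the contributions of $\cI$ and
$\cI^c$. By Lemma~\ref{calc}(d),
\begin{align*}
\HH(\bY_1+F_2|M)-\HH(\bY_1|M)&\lesssim\HH(G_1+F_2|M)-\HH(G_1|M)=u-u(\cI^c),\\
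\HH(\bY_1+\bY_2|M)-\HH(\bY_1+F_2|M)&\lesssim\HH(F_1+G_2|M)-\HH(F_1|M)=u-u(\cI).
\end{align*}
Adding these gives $\sigma\lesssim\Delta$.

Next, complete each $T_\rho$ to a copy $\bY_\rho$ of $\bY$ by adding fresh
independent codewords of the missing users, and include their messages in $M$.
The resulting copies are independent. By (\ref{one}), (\ref{two}) and
Lemma~\ref{calc}(c), we have $y\lesssim\HH(\sum_\rho\rho\bY_\rho|M)$. Take a
relation $q$ of height $\Lambda$ and an index $\omega$ with $q_\omega\neq0$. Then
\[
q_\omega\sum_\rho\rho\bY_\rho
=\sum_{\rho\neq\omega}\rho\,(q_\omega\bY_\rho-q_\rho\bY_\omega).
\]
With $L=14\log(2\Lambda)$, Lemmas~\ref{calc}(a) and~\ref{dil} give
$mu-\Delta=y\lesssim(m-1)(u+L\Delta)$. Since $\Delta\gtrsim0$, it follows that
$u\lesssim mL\Delta$, that is, $y\lesssim(m-\frac1{mL})u$. Now (\ref{ratio})
gives $\eta\leq1-\frac1m-\frac1{m^3L}$.

\subsubsection{Converse when the $|a_k|$ are all equal}
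Since $r<m$, the gain ratios take exactly two values $\pm a$, so $m=2$ and
$\Lambda=1$. Let $\bX_\pm$ be the sum of the $\bX_k$ with $a_k=\pm a$. Then
$\bZ=\bX_++\bX_-$ and $\bY=a(\bX_+-\bX_-)$. Put
\[
s=\HH(\bX_+)+\HH(\bX_-),\qquad s'=\HH(\bX_+|W)+\HH(\bX_-|W).
\]
By (\ref{sec}), $z\lesssim\HH(\bZ|W)\lesssim s'$. Apply Lemma~\ref{sd} to
$(\bX_+,-\bX_-)$ for each value of $W$, and average. This gives
$15z\lesssim22u$. Moreover,
\[
s-s'=I(\fl{\bX_+},\fl{\bX_-};W)\gtrsim I(\fl{\bY};W)=y-u .
\]
Lemma~\ref{sd} for $(\bX_+,\bX_-)$ therefore gives $8y+7(z+y-u)\lesssim22z$.
Hence $15y\lesssim15z+7u\lesssim29u$. By (\ref{ratio}),
$\eta\leq\frac{14}{29}<\frac12-\frac1{112}$, as required.

The last assertion of the theorem follows from (\ref{law}) and
Theorem~\ref{main}.
\end{IEEEproof}

For rational gain ratios we have $r=1$, and the lower bound in (\ref{sandwich})
is zero. Nevertheless, the conclusion of \cite{bmk} that the total S-DoF
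approaches $1$ needs only distinct ratios. The speed $1/K$, however, cannot be
retained.

\begin{thm}\label{worst}
If the nonzero gain ratios $a_1,\dots,a_K$ are distinct, then
$\eta\geq1-2e/\log K$. Conversely, there is an absolute constant $C$ such that,
for every $K\geq4$, some channel with distinct positive integer gain ratios has
\[
\eta\leq1-\frac{1}{C(\log K\,\log\log K)^2}.
\]
\end{thm}
\begin{IEEEproof}
We apply (\ref{digit}) with $\cJ=\{1\}$ and $\tau=(\log K)/e$. We may assume
$\tau>2$. Let the $U_k$ be Bernoulli with mean $1/K$, and let $V_1$ be uniform on
$K$ points. The variable $J_Y$ is a nonnegative integer with mean $1$, so
$H(J_Y)\leq2$. Given $J_Y=1$, the variable $J_Z$ is uniform on the $K$ distinct
numbers $1/a_k$. Hence
\[
H(J_Z)\geq H(J_Z|J_Y)\geq(1-1/K)^{K-1}\log K\geq\tau .
\]
Thus $\ell=0$. Since $\delta(J_Y+a_1V_1)=1$, condition (\ref{digit}) holds with
$d_1=1-2/\tau$.

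For the second assertion, let $B$ be the product of the first
$\lceil\log K\rceil$ primes, and let the $a_k$ be distinct positive divisors of
$B$. Put $L=\fl{\log B}+1=O(\log K\log\log K)$. Expanding each $a_k$ in base $2$
writes $\bY$ as a linear combination of $L$ partial sums of $\sum_k\bX_k$. By
Lemma~\ref{calc}(a) and (c), $y\lesssim Lz$. Expanding the integers $B/a_k$ in
$B\bZ=\sum_k(B/a_k)a_k\bX_k$ gives $\HH(\bZ|W)\lesssim Lu$ in the same way. By
(\ref{sec}), $y\lesssim L^2u$, and (\ref{ratio}) completes the proof.
\end{IEEEproof}

\section{Conclusion}
The results of \cite{bmk,xu1,xu2} give the S-DoF, or a lower bound on it, for
almost all gains. We proved inner and outer bounds for all nonzero real gains.
They give the exact region whenever the distinct cross ratios are rationally
independent, and the exact total S-DoF whenever $r=c$. We have not determined
the exact value when $r<c$, which includes unequal rational gain ratios. A gap
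also remains between the two bounds of Theorem~\ref{worst}.

\appendices
\section{Proof of Lemma~\ref{calc}}\label{appcalc}
Given the $\fl{T_j}$, each coordinate of $\sum_jb_jT_j$ lies in an interval of
length $\sum_j|b_j|$. Its floor takes at most $2+\sum_j|b_j|$ values, which
proves (a).

For (b), the coordinates of $T-\fl T$ lie in $[0,1)$, so
\[
I(T;T+N)\leq\HH(T)+I(T;T+N|\fl T)\leq\HH(T)+n/2 .
\]
Conversely, $I(T;T+N)\geq\HH(T)-H(\fl T|T+N)$. Applying (a) to $T=(T+N)-N$ gives
$H(\fl T|T+N)\lesssim\HH(N)\lesssim0$.

In (c)--(e), replacing each $T_j$ by $\fl{T_j}$ changes every quantized sum by an
integer vector with bounded coordinates, and hence every entropy by $O(n)$. So
we may assume that the $T_j$ are integer valued. Then (c) is
$H(T_1+T_2)\geq H(T_1+T_2|T_2)$, and (d) is the data processing inequality
$I(T_3;T_1+T_2+T_3)\leq I(T_3;T_1+T_3)$. For (e),
\begin{align*}
H(T_1+T_3)+H(T_2+T_3)&\geq H(T_1-T_2)+H(T_1+T_3|T_1-T_2)\\
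&\geq H(T_1-T_2)+H(T_3).
\end{align*}
The constants do not depend on the distributions, so the conditional versions
follow by averaging.

\section{Proof of Lemma~\ref{bin}}\label{appbin}
1) \textit{Codebook Generation}: Each user $k\in\cJ$ has one bin per message.
Each bin holds $L=\lceil2^{nR'}\rceil$ codewords, and all their symbols are
drawn independently with the law of $V_k$.

2) \textit{Encoding}: User $k$ picks a codeword $V_k^n$ uniformly from the bin of
its message, with $V_k^n=0$ if $k\notin\cJ$. It adds a fresh i.i.d.\ sequence
$U_k^n/a_k$. The amplitude bound guarantees the power constraint.

3) \textit{Decoding}: The rates $R_k+R'$ satisfy the strict inequalities of the
ordinary coding theorem for the memoryless MAC from $V_\cJ$ to $Y$. The error
probability, averaged over codebooks, therefore tends to zero.

4) \textit{Equivocation Calculation}: We use the standard resolvability argument
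(see, e.g., \cite{hk}). Let $q$ be the density of $Z^n$ under i.i.d.\ inputs, and
let $p(\cdot|v_\cS^n)$ be its conditional density given $V_\cS^n=v_\cS^n$. For a
fixed codebook,
\[
I(W;Z^n)\leq E\log\frac{p_W(Z^n)}{q(Z^n)},
\]
where $p_W$ is the average of $p(\cdot|v_\cJ^n)$ over the $L^{|\cJ|}$ tuples in
the selected bins.

Now average over codebooks. Condition on the transmitted indices, the
transmitted codewords and $Z^n$. A tuple whose indices agree with the transmitted
ones exactly on $\cS$ contributes $p(Z^n|V_\cS^n)$ in expectation; for
$\cS=\emptyset$ this is $q(Z^n)$. Such tuples form a fraction at most
$L^{-|\cS|}$ of all tuples. By Jensen's inequality, for $0<\theta\leq1$ the
average leakage is at most
\[
E\log\Big(1+\frac1L\sum_{\cS\neq\emptyset}\frac{p(Z^n|V_\cS^n)}{q(Z^n)}\Big)
\leq\frac{\log e}{\theta}\sum_{\cS\neq\emptyset}
\Big(E\,2^{\theta(\imath_\cS-R')}\Big)^n .
\]
Here $\imath_\cS$ is the single-letter information density of $(V_\cS,Z)$, and we
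used $\ln(1+\sum_jb_j)\leq\theta^{-1}\sum_jb_j^\theta$ for $b_j\geq0$.

The single-letter densities are Gaussian mixtures with bounded means. Thus
$|\imath_\cS|$ is at most a constant times $1+|Z|$ and has all exponential
moments. Its mean is $I(V_\cS;Z)\leq I(V_\cJ;Z)<R'$. For small $\theta$, each
expectation on the right is therefore less than $1$, and the average leakage
tends to zero. Hence some sequence of codebooks has both vanishing error
probability and vanishing leakage.

\section{Proof of Lemma~\ref{dil}}\label{appdil}
All entropies in this proof are conditioned on $M$. Put
$\varphi(p)=\HH(\bY_1+p\bY_2)-u$. Then $\varphi(0)=0$ and
$\varphi(1)=\sigma\gtrsim0$, and Lemma~\ref{calc}(e) gives
$\varphi(-1)\lesssim2\sigma$. For $p\neq0$, parts (c), (d) and (a) give
\[
\HH(\bY_1+pq\bY_3)\lesssim\HH(\bY_1+p\bY_2+pq\bY_3)
\lesssim\HH(\bY_1+p\bY_2)+\HH(\bY_2+q\bY_3)-u .
\]
Thus $\varphi(pq)\lesssim\varphi(p)+\varphi(q)$. Next, apply part (e) to the
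triple $(\bY_1+p\bY_2,\,-\bY_2,\,\bY_3)$, and then part (d):
\[
\HH(\bY_1+(p+1)\bY_2)\lesssim\HH(\bY_1+p\bY_2+\bY_3)+\varphi(-1)
\lesssim u+\varphi(p)+3\sigma .
\]
It follows that $\varphi(2)\lesssim4\sigma$,
$\varphi(2p)\lesssim\varphi(p)+4\sigma$ and
$\varphi(2p+1)\lesssim\varphi(p)+7\sigma$. Induction on the binary expansion
gives $\varphi(p)\lesssim(1+7\log p)\sigma$ for $p\geq1$. Since
$\varphi(-p)\lesssim\varphi(p)+2\sigma$, we get
$\varphi(p)\lesssim(3+7\log\Lambda)\sigma$ whenever $|p|\leq\Lambda$. Finally,
by parts (c) and (d),
\[
\HH(p\bY_1+q\bY_2)\lesssim\HH(\bY_3+p\bY_1+q\bY_2)
\lesssim u+\varphi(p)+\varphi(q)\lesssim u+14\sigma\log(2\Lambda).
\]

\section{Proof of Lemma~\ref{sd}}\label{appsd}
Let $F_{ij}$ be the value of $\HH$ on a sum of $i$ copies of $T_1$ and $j$ copies
of $T_2$, all independent. Put $w=\HH(T_1-T_2)$, $s=F_{10}+F_{01}$ and
$g=3F_{11}-s-w$. By Lemma~\ref{calc}(d), the increments $F_{i+1,j}-F_{ij}$ and
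$F_{i,j+1}-F_{ij}$ are nonincreasing in both indices, up to $O(n)$. In
particular,
\[
F_{12}\lesssim2F_{11}-F_{10},\qquad F_{21}\lesssim2F_{11}-F_{01}.
\]
By Lemma~\ref{calc}(e),
\begin{equation}\label{tri}
w\lesssim F_{i+1,j}+F_{i,j+1}-F_{ij}.
\end{equation}
The case $(i,j)=(0,1)$ gives $F_{02}\gtrsim w-F_{11}+F_{01}$, and hence
$F_{12}-F_{02}\lesssim g$. Symmetrically, $F_{21}-F_{20}\lesssim g$. By
monotonicity of the increments, each of $F_{22}-F_{12}$, $F_{22}-F_{21}$,
$F_{32}-F_{22}$ and $F_{23}-F_{22}$ is $\lesssim g$. The case $(i,j)=(2,2)$ of
(\ref{tri}) now gives
\[
w\lesssim F_{22}+2g\lesssim\tfrac12(F_{12}+F_{21})+3g
\lesssim2F_{11}-\tfrac s2+3g .
\]
Substituting the definition of $g$ yields $8w+7s\lesssim22F_{11}$.

\end{document}
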